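# A CONVEX PROGRAM FOR EQUILIBRIUM IN TRANSIT NETWORKS WITH MEMORYLESS CAPACITIES AND INFORMED PASSENGERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a convex formulation of multi-destination transit assignment in which vehicles fill up and passengers queue, first come first served, for overlapping lines. Stops are treated independently, with Poisson arrivals of passengers and vehicles, and each stop is solved exactly. Free places are geometrically distributed, with a mean common to the lines of a stop. Passengers see when each line will have room for them. Arc costs are separable and nondecreasing, and passengers riding through a stop pay a crowding charge equal to the queueing delay of their line.

Under these assumptions, an equilibrium exists exactly when the demand can be routed strictly within capacity. The equilibrium flows are then the minimizers of a convex function, and line loads, waiting time distributions and origin-destination costs are unique. For Lipschitz costs, a randomized algorithm satisfies the equilibrium conditions to within ε in time polynomial in the network size, the magnitude of the data, the inverse spare capacity and 1/ε. Without the crowding charge, uniqueness and convexity can fail.

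Keywords : transit assignment, hyperpath, common lines, capacity, convex program, log-concavity.

\- - - - - - - - - - - -

## RÉSUMÉ

Nous ramenons à un programme convexe l'équilibre d'un réseau de transport en commun à capacités limitées. Les arrêts sont supposés indépendants, les arrivées poissonniennes, les places libres géométriques et de même moyenne à chaque arrêt, les usagers informés et les coûts séparables. Les passagers restant à bord supportent un coût d'encombrement. Nous obtenons un critère d'existence, l'unicité des charges et un algorithme d'approximation probabiliste.

## 1. INTRODUCTION

Congested road assignment rests on the convex program of Beckmann, McGuire and Winsten (1956), which provides existence, uniqueness and convergent algorithms together. The difficulty in finding such a program for transit networks lies at the stops.

Take a passenger at a stop served by several lines whose vehicles may be full. The wait depends on the passengers ahead, who have other destinations and accept other lines. So does the line on which the passenger eventually leaves. Congestion thus changes the division of the flow as well as its cost.

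Chriqui and Robillard (1975) solved the choice of lines at an uncongested stop. Nguyen and Pallottino (1985) and Spiess and Florian (1989) extended the solution to networks. The former introduced hyperpaths and showed that road equilibrium methods carry over when waiting times and boarding probabilities do not depend on the flows. Gendreau (1984), de Cea and Fernández (1993) and Wu, Florian and Marcotte (1994) introduced flow-dependent waits; the convergence results of the last paper assume strong monotonicity. Bouzaïene-Ayari, Gendreau and Nguyen (2001) survey the stop models. Cominetti and Correa (2001) described a stop by effective frequencies, taken from a simplified bulk queue, and proved that a network equilibrium exists. Cepeda, Cominetti and Florian (2006) characterized these equilibria by a gap function, which is minimized heuristically.

In another line of work, Gentile, Nguyen and Pallottino (2005) let passengers see the waiting times at an uncongested stop. Trozzi et al. (2015) and Oliker and Bekhor (2020) combined such information with capacities in numerical procedures. Harks et al. (2024) treat hard capacities in timetabled networks. To our knowledge, no general multi-destination model with exact queues for common lines has been shown to be a convex program.

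This paper obtains such a program for informed passengers and memoryless capacities. The main observation is that a stop has a potential, namely the logarithm of the normalizing constant of its stationary law. Its derivatives with respect to the arrival rates are the passengers' costs. Its derivatives with respect to the downstream costs are the boarding flows. It is convex in the first group of variables and, by a theorem of Prékopa (1973), concave in the second. Adding these potentials over the stops makes equilibrium a saddle point problem.

Two earlier ideas should be credited. When passengers simply take the first available vehicle of a fixed set, our stop reduces to a matching queue whose product form is known in other coordinates (Adan et al., 2018; Gardner and Righter, 2020). Also, Baillon and Cominetti (2008) used expected-minimum recursions in a convex formulation for roads. Their random terms are exogenous, whereas here the joint law of the waits is produced by the flows.

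Section two solves a single stop and introduces its potential. Section three contains the main results on network equilibrium, and section four deals with computation. All proofs are given in Appendix A.

## 2. TRANSIT NETWORKS AND CONGESTED STOPS

The network is a finite directed graph $G=(N,E)$. We write:

- $a^-,a^+$ = tail and head of arc $a$;
- $N^B$ = set of stop nodes;
- $E^B$ = arcs leaving stop nodes (boarding arcs, one for each line at the stop);
- $E^O=E-E^B$ = ordinary arcs (riding, walking, alighting);
- $G^d=(N^d,E^d)$ = subgraph admissible for destination $d$;
- $g_i^d\ge0$ = demand from $i\in N^d-\{d\}$ to $d$;
- $x_a^d$ = flow towards $d$ on $a\in E^d$, and $x_a=\sum_d x_a^d$;
- $V$ = set of nonnegative flows satisfying conservation with these demands;
- $\phi_a>0$ = frequency of the line of boarding arc $a$;
- $K_i\ge1$ = mean number of places of a vehicle at stop $i$, also written $K_a$ when $a^-=i$;
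- $C_a(x_a)$ = cost of ordinary arc $a$.

In $G^d$, no arc leaves $d$ and every node has a path to $d$. Cycles are allowed; an acyclic $G^d$ gives hyperpaths in the original sense. Each $C_a$ is continuous and nondecreasing, with $C_a\ge\gamma>0$. The only cost of a boarding arc is the wait.

A boarding arc $a$ may be paired with an ordinary arc of its own, called its *through arc*, which carries the passengers who stay on the line at that stop. Let $u_a$ be the flow on the through arc, with $u_a=0$ if there is none. The *load* of the line is $\ell_a=u_a+x_a$ and its *capacity* is $K_a\phi_a$.

We first examine one stop, with $n$ lines, and omit its index. It operates as follows.

1. Vehicles of line $a$ that have room arrive in a Poisson process of rate $\mu_a=\phi_a-u_a/K$. Their numbers of free places are geometric on $\{1,2,\dots\}$ with mean $K$. The line therefore offers $K\phi_a-u_a$ places per unit time.
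2. Passengers of class $d$ arrive in a Poisson process of rate $\lambda^d$. The class has a nonempty set $A^d$ of lines and real offsets $t_a^d$, $a\in A^d$. All arrival processes and numbers of places are independent.
3. Let $T_a$ be the time until the first vehicle of line $a$ with an unclaimed place. An arriving passenger claims a place on the line of $A^d$ that minimizes $T_a+t_a^d$, and keeps it. Ties are broken in a fixed order.

With zero offsets, $A^d$ is an attractive set in the classical sense. When the offsets are the remaining travel costs, rule 3 is the optimal choice of an informed passenger.

**Definition 1** - The stop is *stable* if, for every nonempty set $B$ of lines,

$$\kappa_B=\sum_{a\in B}(K\phi_a-u_a)-\sum_{d:\,A^d\subseteq B}\lambda^d>0. \tag{1}$$

For $z\in\mathbb R_+^n$, put

$$H(z)=\sum_d\lambda^d\min_{a\in A^d}(z_a+t_a^d)+\sum_a u_az_a. \tag{2}$$

**Theorem 1** - At a stable stop, $T=(T_a)$ has a unique stationary law. Its density is

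$$f(z)\ \propto\ e^{H(z)/K}\prod_a\phi_ae^{-\phi_az_a},\qquad z\in\mathbb R_+^n. \tag{3}$$

Poisson arrivals see the stationary law (Wolff, 1982). Hence the mean cost and the boarding probabilities of class $d$ are

$$w^d=\mathbb E\min_{a\in A^d}(T_a+t_a^d),\qquad \pi_a^d=\mathbb P\{a\text{ attains this minimum}\}. \tag{4}$$

For example, take one class with zero offsets and no through flow. Then $\pi_a=\phi_a/\sum_b\phi_b$ and $w=1/(\sum_b\phi_b-\lambda/K)$, the sums being over its lines. As $K\to\infty$ these become the usual hyperpath formulas. With overlapping classes the waits are dependent, and (3) gives their joint law.

**Definition 2** - The *potential* of the stop is

$$\Psi(\lambda,u,t)=K\log\int_{\mathbb R_+^n}e^{H(z)/K}\prod_a\phi_ae^{-\phi_az_a}\,dz-\sum_a\frac{u_a}{\phi_a},\qquad \lambda,u\ge0. \tag{5}$$

Write $m_a=\mathbb E\,T_a$.

**Theorem 2** - The potential is finite if and only if the stop is stable. On that domain it is continuously differentiable, with

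$$\frac{\partial\Psi}{\partial\lambda^d}=w^d,\qquad \frac{\partial\Psi}{\partial u_a}=m_a-\frac1{\phi_a},\qquad \frac{\partial\Psi}{\partial t_a^d}=\lambda^d\pi_a^d. \tag{6}$$

It is convex in $(\lambda,u)$ and concave in $t$. If it is affine on a segment along which only $(\lambda,u)$ varies, or only $t$ varies, then the law (3) is the same at both ends.

Let $q_a=\sum_d\lambda^d\,\mathbb E[T_a;\ d\text{ chooses }a]$, the mean number of passengers waiting for line $a$. Let $f_a$ be the marginal density of $T_a$.

**Theorem 3** - At a stable stop, with $\ell_a=u_a+\sum_d\lambda^d\pi_a^d$,

$$\ell_a=K(\phi_a-f_a(0))<K\phi_a, \tag{7}$$

$$K\phi_am_a=K+u_am_a+q_a, \tag{8}$$

$$m_a\ge K/\kappa_B,\qquad a\in B. \tag{9}$$

By (8), the *queueing delay* $m_a-1/\phi_a$ of a line is nonnegative.

## 3. DETERMINING THE EQUILIBRIUM FLOWS : A PROGRAM OF BECKMANN'S TYPE

As in other frequency-based models, the stops are linked only through mean flows, and the waits met at successive stops are taken to be independent.

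Let $S_i^d$ be a label for each $i\in N^d$, with $S_d^d=0$. At stop $i$ the classes are the destinations $d\ne i$ with $i\in N^d$. The set $A^d$ consists of the arcs of $E^d$ leaving $i$, and

$$\lambda_i^d=\sum_{a\in A^d}x_a^d,\qquad t_a^d=S_{a^+}^d.$$

The full cost of an ordinary arc is

$$c_a=\begin{cases}C_a(x_a)+m_b-1/\phi_b,&\text{if $a$ is the through arc of boarding arc $b$,}\\ C_a(x_a),&\text{otherwise.}\end{cases} \tag{10}$$

The additional term is the *crowding charge*. It may be read as discomfort or as a fare supplement. At a stop with one line it equals $\rho/(\phi_b(1-\rho))$, where $\rho=\ell_b/(K_b\phi_b)$ is the load factor. No charge arises in a network without through arcs, such as one made of direct services or one in which places are allotted by boarding stop.

**Definition 3** - A pair $(x,S)$ with $x\in V$ is an *equilibrium* if every stop is stable and, for every destination $d$,

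$$x_a^d=\lambda_i^d\pi_a^d\qquad\text{on boarding arcs $a$ leaving $i$}, \tag{11}$$

$$S_i^d\le w_i^d\quad\text{at stops, with equality if }\lambda_i^d>0, \tag{12}$$

$$S_{a^-}^d\le c_a+S_{a^+}^d\quad\text{on ordinary arcs, with equality if }x_a^d>0. \tag{13}$$

These conditions express Wardrop's principle for informed passengers.

**Theorem 4** - Suppose that node $i$ sends flow towards $d$ in an equilibrium. Then $S_i^d$ is the least expected cost from $i$ among all strategies on $G^d$ that observe $T$ at each stop visited and reach $d$ with probability one. The strategy followed by the flow attains this cost.

Let $p$ denote the vector of all $x_a^d$, $a\in E^O$, and all $\lambda_i^d$. Let $P$ be the convex set of vectors $p\ge0$ for which every stop is stable. For $p\in P$, define

$$L(p,S)=\sum_{a\in E^O}\int_0^{x_a}C_a+\sum_{i\in N^B}\Big[\Psi_i(\lambda_i,u_i,t_i)-\sum_d\lambda_i^dS_i^d\Big]+\sum_d\sum_{a\in E^O\cap E^d}x_a^d(S_{a^+}^d-S_{a^-}^d)+\sum_{i,d}g_i^dS_i^d. \tag{14}$$

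Here $u_i$ is linear in $p$ and $t_i$ is linear in $S$. By Theorem 2, $L$ is convex in $p$ and concave in $S$.

**Theorem 5** - The equilibria are the saddle points of $L$, with boarding flows given by (11). An equilibrium exists if and only if there are $x^0\in V$ and $\sigma>0$ such that

$$\ell_a^0\le(1-\sigma)K_a\phi_a,\qquad a\in E^B. \tag{15}$$

Moreover, for every equilibrium and every $x^0\in V$ satisfying (15) with some $\sigma\ge0$,

$$\sum_{a\in E^O}(x_a-x_a^0)\,C_a(x_a)+\sigma\sum_{a\in E^B}K_a\phi_am_a\le2\sum_{a\in E^B}K_a. \tag{16}$$

Thus selfish passengers can use the entire capacity region of the network. For constant $C_a$, taking $\sigma=0$ shows that $\sum_{a\in E^O} x_aC_a$ exceeds its least value under the capacity constraints by at most $2\sum_aK_a$.

We now eliminate the labels. Define the waiting term of stop $i$ by

$$\Gamma_i(x)=\sup_t\Big\{\Psi_i(\lambda_i,u_i,t)-\sum_d\sum_{a\in A^d}x_a^dt_a^d\Big\}. \tag{17}$$

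This is a supremum of convex functions of $x$, so it is convex.

**Theorem 6** - Assume (15) for some $\sigma>0$. The equilibrium flows are exactly the solutions of the convex program

$$\min_{x\in V}\ F(x)=\sum_{a\in E^O}\int_0^{x_a}C_a(s)\,ds+\sum_{i\in N^B}\Gamma_i(x). \tag{18}$$

At a stop with one line and no through flow, $\Gamma_i=-K\log(1-x_a/(K\phi_a))$. This is Beckmann's integral of the mean wait. At a stop with common lines, the same term $\Gamma_i$ determines both the waits and the division of the passengers among the lines.

**Theorem 7** - All equilibria have the same law of $T$ at every stop, the same line loads $\ell_a$ and the same arc costs $c_a$. They have the same cost $S_i^d$ for every pair with $g_i^d>0$. The flow $x_a$ is also unique on each ordinary arc whose cost is strictly increasing.

No strict monotonicity is needed for the loads. They are unique even when all riding times are constant.

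The crowding charge cannot simply be omitted from these results.

**Theorem 8** - Suppose that (10) is replaced by $c_a=C_a(x_a)$ on all ordinary arcs. There is a network with three one-line stops that has two equilibria with different loads and different origin-destination costs. Its set of equilibrium flows is not convex.

## 4. COMPUTING AN EQUILIBRIUM

The integral (5) has one dimension for each line at the stop. Its integrand is log-concave, so the required expectations can be estimated in polynomial time however many lines there are.

**Definition 4** - A pair $(p,S)$ with $p\in P$ is an *ε-equilibrium* if the following hold, with $w$, $\pi$ and $m$ evaluated exactly and boarding flows given by (11):

1. flow conservation holds to within ε for each node and destination;
2. the inequalities in (12) and (13) hold to within ε;
3. the sum of their slacks, each multiplied by its flow, is at most ε.

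Assume (15) with a known $\sigma>0$, and assume that the $C_a$ are Lipschitz. Let $\bar g$ be the total demand, and set

$$R=2\sum_{a\in E^B}K_a+\bar g\sum_{a\in E^O}C_a(\bar g),\qquad \bar m=\frac{R}{\sigma\min_aK_a\phi_a},\qquad M_0=\sum_{a\in E^O}C_a(R/\gamma)+2|E|\,\bar m. \tag{19}$$

Put $\eta=1/(2|E|\bar m)$. Let $\Omega$ be the polytope of points $\omega=(p,S)$ satisfying

$$p\ge0,\qquad x_a^d\le R/\gamma+1\ \ (a\in E^O),\qquad -1\le S_i^d\le M_0+1,\qquad \kappa_B\ge\eta|B|\ \text{ at every stop}.$$

Write $\Phi=(\nabla_pL,-\nabla_SL)$. We apply the standard regularized projection method (see Facchinei and Pang, 2003).

**Basic sampling and projection algorithm**

Step 1 (Initialization) - Set $\omega=0$. Choose a regularization $\nu$, a step size $\alpha$ and a number of iterations as in the proof of Theorem 9.

Step 2 (Evaluating the stops) - At each stop, sample from (3) and estimate $w$, $\pi$ and $m$ by averages. Use (6) to form an estimate $\tilde\Phi$ of $\Phi(\omega)$.

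Step 3 (Updating) - Replace $\omega$ by the projection of $\omega-\alpha(\tilde\Phi+\nu\omega)$ on $\Omega$. Return to step 2 until the iterations are exhausted.

**Theorem 9** - Let $U\ge2$ bound $|N|$, $|E|$, $\bar g$, $1/\gamma$, $1/\sigma$, all $K_i$, $\phi_a$, $1/\phi_a$ and $C_a(0)$, and the Lipschitz constants of the $C_a$. For $0<\varepsilon,\beta<1$, the algorithm returns an ε-equilibrium with probability at least $1-\beta$. The number of arithmetic operations and function evaluations is polynomial in $U$, $1/\varepsilon$ and $\log(1/\beta)$.

No hyperpath is enumerated, and an iterate consists of $O(|N|+|E|)$ numbers for each destination.

## CONCLUSION

Nguyen and Pallottino sought to make transit equilibrium as tractable as road equilibrium, and achieved this for flow-independent waits. We have shown that it is also possible when waits and boarding probabilities come from queues for vehicles of limited capacity. The model has a convex program, an exact existence criterion, unique loads and costs, and an algorithm with a proved running time.

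The assumptions mark the limits of the result. The stop law is exact, but the independence of the stops is a modelling hypothesis. The stop law also covers passengers who use attractive sets without information, but the network theorems do not. Regular headways, fixed vehicle sizes and unequal mean capacities at one stop are not treated. Finally, Theorem 8 shows that when passengers on board enjoy their priority free of charge, no convex program in the flows can describe the equilibria in general.

## Appendix A

Let $\mathbf 1_B$ be the indicator vector of $B$, let $\mathbf 1$ be the vector of ones, and let $z[a{:}s]$ be $z$ with coordinate $a$ replaced by $s$. We use four published results.

**(P)** If $h(z,t)$ is jointly log-concave, then $\int h(z,t)\,dz$ is log-concave in $t$ (Prékopa, 1973).

**(D)** Let $h_0,h_1,h\ge0$ have finite positive integrals and satisfy $h((z+z')/2)\ge\sqrt{h_0(z)h_1(z')}$ for all $z,z'$. If $\int h=\sqrt{\int h_0\int h_1}$, then $h_1$ is almost everywhere a constant multiple of a translate of $h_0$ (Dubuc, 1977).

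**(S)** Let $L$ be continuous, convex on a convex set $P$ and concave on a compact convex set $Y$. Then $\inf_P\max_YL=\max_Y\inf_PL$ (Sion, 1958).

**(L)** Let a log-concave function on an $n$-dimensional cube of side $\tau$ have a $\theta$-Lipschitz logarithm. One can sample from it, within total variation distance $\delta$, in time polynomial in $n$, $\tau$, $\theta$ and $1/\delta$ (Applegate and Kannan, 1991; Lovász and Vempala, 2007).

We also need one estimate. By the supply-demand theorem for bipartite flows, $\kappa_B\ge\eta|B|$ holds for all $B$ if and only if there are $\xi_a^d\ge0$, $a\in A^d$, with

$$\sum_a\xi_a^d=\lambda^d,\qquad u_a+\sum_d\xi_a^d\le K\phi_a-\eta. \tag{A.1}$$

Since a minimum is at most an average, (A.1) gives

$$H(z)-K\sum_a\phi_az_a\le\sum_{a,d}\xi_a^dt_a^d-\eta\sum_az_a. \tag{A.2}$$

At a stable stop this holds for some $\eta>0$. The function (3) is then integrable and decays exponentially, locally uniformly in the parameters.

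**Theorem 1** - The unique stationary law is (3).

Proof - Put $Q(z)=H(z)-\sum_au_az_a$, $\bar\lambda=\sum_d\lambda^d$ and $\bar\mu=\sum_a\mu_a$. Then $f\propto\exp(Q/K-\sum_a\mu_az_a)$.

The geometric law has no memory. Each passenger therefore takes the last place of the chosen vehicle with probability $1/K$, independently of the past. These *fillings* form a Poisson process of rate $\bar\lambda/K$. On each line, the vehicles behind the first one with room are untouched.

It follows that $T$ is a Markov process. All coordinates decrease at unit speed. Coordinate $a$ jumps up by an independent exponential variable of rate $\mu_a$ when it reaches zero, and also when a filling occurs on line $a$. Outside the null set of ties, such fillings have rate $r_a(z)=\partial_aQ(z)/K$.

Since $Q(z+s\mathbf 1)=Q(z)+s\bar\lambda$,

$$f(z+s\mathbf 1)=f(z)\,e^{-s(\bar\mu-\bar\lambda/K)}. \tag{A.3}$$

Integrating $\partial_ae^{Q/K}=r_ae^{Q/K}$ along coordinate $a$ gives

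$$f(z)=f(z[a{:}0])\,e^{-\mu_az_a}+\int_0^{z_a}f(z[a{:}s])\,r_a(z[a{:}s])\,e^{-\mu_a(z_a-s)}\,ds. \tag{A.4}$$

Start the process with density $f$ and run it for a time $h$. Paths without a jump contribute, at $z$, the density

$$f(z+h\mathbf 1)e^{-\bar\lambda h/K}=f(z)e^{-\bar\mu h}.$$

Now consider paths with exactly one jump, on line $a$ at time $s$. The state just after the jump is $y=z+(h-s)\mathbf 1$. If the state just before it is $y'$, the initial state is $y'+s\mathbf 1$. By (A.3), that state has density $f(y')e^{-s(\bar\mu-\bar\lambda/K)}$.

The two terms of (A.4), multiplied by $\mu_a$, account for jumps from zero and jumps caused by a filling. The absence of other fillings contributes a factor $e^{-\bar\lambda h/K}$. These paths therefore contribute

$$\mu_af(y)\,e^{-s(\bar\mu-\bar\lambda/K)}e^{-\bar\lambda h/K}\,ds=\mu_af(z)e^{-\bar\mu h}\,ds.$$

Integrate over $s$ and sum over $a$. The law at time $h$ dominates $(1+\bar\mu h)e^{-\bar\mu h}f$, so its total variation distance from $f$ is $O(h^2)$. Markov kernels do not increase this distance. Dividing a fixed time interval into $k$ equal parts gives a distance $O(1/k)$, and hence $f$ is stationary.

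For uniqueness, start from any $z$ and take $\tau>\max_az_a$. With probability $e^{-\bar\lambda\tau/K}$ there is no filling before $\tau$. In that event, the coordinates at time $\tau$ are independent exponentials of rates $\mu_a$. Thus every stationary law dominates a positive multiple of this product law. If two stationary laws differed, the positive and negative parts of their difference would give two mutually singular stationary laws, which is impossible.

**Theorem 2** - Finiteness, derivatives, convexity and concavity of $\Psi$.

Proof - Stability implies finiteness by (A.2). Conversely, suppose that $\Psi$ is finite, so that (3) defines a probability density. Raising all coordinates in $B$ by $s\ge0$ raises the minimum in (2) by $s$ when $A^d\subseteq B$, and lowers no other minimum. Hence $f(z+s\mathbf 1_B)\ge f(z)e^{-s\kappa_B/K}$. Integration gives

$$\mathbb P\{T_a\ge s\text{ for all }a\in B\}\ge e^{-s\kappa_B/K}. \tag{A.5}$$

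The left side tends to zero, so $\kappa_B>0$.

Estimate (A.2) permits differentiation under the integral. Since ties are null, this gives (6), and the derivatives are continuous by dominated convergence.

The function $H$ is linear in $(\lambda,u)$. Along a segment in these variables, on which $H$ changes by $\Delta H$, the second derivative of $\Psi$ is $\operatorname{Var}(\Delta H(T))/K$. This proves convexity. If the second derivative vanishes, $\Delta H$ is constant and the law does not change.

Because $\lambda\ge0$, the function $H$ is jointly concave in $(z,t)$. The integrand of (5), extended by zero outside the orthant, is therefore jointly log-concave. By (P), $\Psi$ is concave in $t$.

Suppose finally that $\Psi$ is affine between $t$ and $t'$. Apply (D) to the integrands at $t$, at $t'$ and at their midpoint. The two end densities are translates of each other. Both have support $\mathbb R_+^n$, so the translation is zero.

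**Theorem 3** - Relations (7), (8) and (9).

Proof - Almost everywhere, $\partial_af=(\partial_aH/K-\phi_a)f$. Also

$$\mathbb E\,\partial_aH(T)=\ell_a,\qquad \mathbb E[T_a\,\partial_aH(T)]=u_am_a+q_a.$$

The identities $\int\partial_af=-f_a(0)<0$ and $\int z_a\,\partial_af=-1$ now give (7) and (8). Integrating (A.5) over $s$ gives (9).

**Theorem 4** - The labels of used nodes are least expected costs.

Proof - By (12) and (13), under any strategy the current label is at most the expected cost of the next step plus the expected next label. Add these inequalities over successive steps. The labels are bounded and $S_d^d=0$, so $S_i^d$ is at most the expected cost of any strategy that reaches $d$ with probability one.

Consider the strategy that follows rule 3 at stops and divides in proportion to the flows elsewhere. From a used node it visits only used nodes, so all the inequalities are equalities.

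It remains to see that this strategy reaches $d$. From each used node it moves, with positive probability, to a node of smaller label. At an ordinary node this holds because $c_a>0$. At a stop, $w_i^d>\min_at_a^d$, and every admissible line has positive probability because $f>0$. Since the graph is finite, $d$ is reached with probability one.

**Theorem 5** - Saddle points, existence and inequality (16).

Proof - Define the boarding flows by (11). By (6), the components of $\nabla_pL$ are the slacks in (12) and (13). Moreover,

$$r_i^d:=\partial L/\partial S_i^d=g_i^d+(\text{inflow at }i)-(\text{outflow at }i),$$

where only flow towards $d$ is counted. The set $P$ is relatively open in the nonnegative orthant. The first-order conditions for a saddle point are therefore (12), (13) and $r=0$. They are sufficient because $L$ is convex-concave. This proves the first statement. The necessity of (15) follows from (7).

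We prove (16) under a weaker hypothesis. Assume that $(p,S)$ satisfies (12) and (13) and that $\sum r_i^dS_i^d\ge0$. The equalities in (12) and (13) give

$$\sum g_i^dS_i^d=\sum r_i^dS_i^d+\sum_{a,d}x_a^d(S_{a^-}^d-S_{a^+}^d)\ \ge\ \sum_{a\in E^O}x_ac_a+\sum_{a\in E^B}q_a.$$

By (8), and since $u_a<K_a\phi_a$,

$$u_a(m_a-1/\phi_a)+q_a=K_a\phi_am_a-K_a-u_a/\phi_a\ \ge\ K_a\phi_am_a-2K_a.$$

Consequently

$$\sum g_i^dS_i^d\ \ge\ \sum_{a\in E^O}x_aC_a(x_a)+\sum_{a\in E^B}(K_a\phi_am_a-2K_a). \tag{A.6}$$

On an admissible boarding arc, (12) implies $S_{a^-}^d-S_{a^+}^d\le m_a$. Together with (13) and conservation for $x^0$, this yields

$$\sum g_i^dS_i^d=\sum_{a,d}x_a^{0,d}(S_{a^-}^d-S_{a^+}^d)\ \le\ \sum_{a\in E^O}x_a^0C_a(x_a)+\sum_{a\in E^B}\ell_a^0m_a. \tag{A.7}$$

Combining (A.6), (A.7) and (15) proves (16).

Now assume (15) with $\sigma>0$. Removing cycles from $x^0$ increases no load, so we may suppose $x_a^0\le\bar g$. Use the constants (19), whose definition does not require Lipschitz costs. Monotonicity gives

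$$(x_a-x_a^0)C_a(x_a)\ge(x_a-x_a^0)C_a(x_a^0)\ge\gamma x_a-\bar g\,C_a(\bar g).$$

Thus (16) implies

$$x_a\le R/\gamma\ \ (a\in E^O),\qquad m_a\le\bar m\ \ (a\in E^B),\qquad S_i^d\le M_0. \tag{A.8}$$

The last bound follows by adding the label inequalities along a simple path from $i$ to $d$.

To prove existence, fix $M>M_0$ and restrict the labels to $[0,M]$. Jensen's inequality gives $\Psi_i(\lambda,u,0)\ge0$. By Fatou's lemma and Theorem 2, this quantity tends to infinity as the stop approaches instability. Furthermore, $\lambda$ is bounded on $P$, and

$$\max_SL(p,S)\ge L(p,0)\ge\gamma\sum_{a\in E^O}x_a+\sum_i\Psi_i(\lambda_i,u_i,0).$$

The function $\max_SL$ therefore has compact sublevel sets in $P$ and attains its minimum. By (S), the restricted problem has a saddle point $(p,S)$.

This point satisfies (12) and (13). It also satisfies $r_i^d\le0$ when $S_i^d<M$, and $r_i^d\ge0$ when $S_i^d>0$. If $r_i^d$ were negative, node $i$ would have positive outflow. Equality in (12) or (13) would then give $S_i^d>0$, a contradiction.

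Hence $r\ge0$ and $\sum r_i^dS_i^d\ge0$, so (A.8) applies. All labels are then below $M$, which forces $r=0$. We have found an equilibrium, and its labels lie in $[0,M_0]$.

**Theorem 6** - The equilibrium flows are the solutions of (18).

Proof - For $x\in V$, let $p(x)$ be the associated vector $p$. If $p(x)\notin P$, then $F(x)=+\infty$. Otherwise conservation reduces (14) to

$$L(p(x),S)=\sum_{a\in E^O}\int_0^{x_a}C_a+\sum_i\Big[\Psi_i(\lambda_i,u_i,t_i)-\sum_d\sum_{a\in A^d}x_a^dt_a^d\Big]\le F(x). \tag{A.9}$$

Equality holds exactly when each $t_i$ attains the supremum in (17). By concavity and (6), this is equivalent to (11).

Let $(x^*,S^*)$ be an equilibrium; one exists by Theorem 5. For every $x\in V$ with $p(x)\in P$,

$$F(x^*)=L(p(x^*),S^*)\le L(p(x),S^*)\le F(x).$$

So $x^*$ solves (18). If $x$ is another solution, both inequalities are equalities. The first says that $p(x)$ minimizes $L(\cdot,S^*)$, which gives (12) and (13). The second gives (11). Thus $(x,S^*)$ is an equilibrium.

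**Theorem 7** - Uniqueness.

Proof - Let $(p,S)$ and $(p',S')$ be saddle points. Then $(p',S)$ is also a saddle point. Hence $L(\cdot,S)$ is constant on $[p,p']$, and $L(p',\cdot)$ is constant on $[S,S']$.

If a sum of convex functions is affine on a segment, each summand is affine there. The same holds for concave functions. By Theorem 2, each stop has the same law at $(p,S)$ as at $(p',S)$, and the same law at $(p',S)$ as at $(p',S')$.

Likewise, $\int_0^{\,\cdot}C_a$ is affine between $x_a$ and $x_a'$. Thus $C_a(x_a)=C_a(x_a')$, and $x_a=x_a'$ when $C_a$ is strictly increasing.

The law of $T$ determines its continuous density, hence the loads by (7). It also determines the crowding charges. Finally, by Theorem 4, the laws and the arc costs determine $S_i^d$ whenever $g_i^d>0$.

**Theorem 8** - An example without the crowding charge.

Proof - Take three one-line stops with $K=1$ and $\phi=3$, each with a through arc. There are three unit demands with distinct origins and destinations. The admissible subgraph of each demand consists of one walking arc and one transit route.

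Route 1 boards at stop 1 and then uses the through arcs of stops 2 and 3. For $j=2,3$, route $j$ boards at stop $j$ and then uses the through arc of stop 1. The connections, including entry to a line upstream of its through arc, are ordinary arcs.

All ordinary costs are constant. Choose them so that walking exceeds the ordinary cost of the route by $3/4$, $1/2$ and $1/2$ for the three demands. If $y_j$ is the flow on route $j$, the mean waits are

$$m_1=\frac1{3-y_1-y_2-y_3},\qquad m_2=\frac1{3-y_1-y_2},\qquad m_3=\frac1{3-y_1-y_3}.$$

At $y=(1,0,0)$ the waits are $(1/2,1/2,1/2)$. At $y=(0,1,1)$ they are $(1,1/2,1/2)$. In both cases every passenger uses a cheapest option, so both are equilibria. The load of line 1 is respectively 1 and 2, and the costs of demand 1 differ by $1/4$.

At the midpoint, $m_1=2/3<3/4$ although half of demand 1 walks. The midpoint is therefore not an equilibrium.

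**Theorem 9** - Running time of the algorithm.

Proof - The word *polynomial* refers to $U$ and to the inverses of the accuracies requested. The quantities $R$, $\bar m$, $M_0$, $1/\eta$ and the diameter $\Delta$ of $\Omega$ are polynomially bounded.

a) *An equilibrium lies well inside the artificial bounds.* Let $\omega^*$ be the equilibrium constructed for Theorem 5. By (9) and (A.8), it satisfies $\kappa_B\ge1/\bar m=2\eta|E|$. Put $\rho=\min(1,\eta)$. Then $\omega^*$ remains in $\Omega$ if one coordinate of $p$ is increased by $\rho$, or if one label is changed by $\pm\rho$. Also $(0,S)\in\Omega$ whenever $(p,S)\in\Omega$, and $0\in\Omega$.

b) *Regularity of $\Phi$.* The map $\Phi$ is monotone because $L$ is convex-concave. Since $H$ is nondecreasing in $z$, we have $f(z)\ge f(0)e^{-\sum_a\phi_az_a}$, and so $f(0)\le\prod_a\phi_a$. With (A.2), this gives

$$f(z)\le\exp\Big(b_1-\sum_az_a/b_2\Big) \tag{A.10}$$

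throughout $\Omega$, for polynomially bounded $b_1,b_2>0$. Hence the first two moments of $T$ are polynomially bounded. The same monotonicity shows that the conditional density of $T_a$, given the other coordinates, is at most $\phi_a$.

Along a segment of $\Omega$ traversed at unit speed, $H(z)$ changes at a rate bounded by a polynomial times $1+\sum_az_a$. The expectations $w$, $\pi$ and $m$ therefore change at polynomial rates through the change of law.

They also depend on $t$ directly. The minimum in (4) is 1-Lipschitz in $t$ for the maximum norm. A change of $t$ by at most $h$ alters the chosen line only if two of the values $T_a+t_a^d$ are within $2h$. This event has probability at most $4hn^2\max_a\phi_a$. We conclude that $\Phi$ is polynomially bounded on $\Omega$ and has a polynomially bounded Lipschitz constant $\Lambda\ge1$.

c) *Cost of an iteration.* By (A.10), restriction to a cube of polynomial side changes the required expectations by less than any prescribed inverse polynomial. On that cube, $\log f$ is concave and has a polynomial Lipschitz constant. By (L) and Hoeffding's inequality, step 2 reaches any inverse polynomial accuracy in polynomial time. The time depends logarithmically on the inverse failure probability.

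By (A.1), $\Omega$ has a description with polynomially many variables and constraints. Step 3 is thus a convex quadratic program. The ellipsoid method returns, in polynomial time, a point of $\Omega$ within the required distance of the projection.

d) *Convergence.* For $0<\nu\le1$, take $\alpha=\nu/(\Lambda+\nu)^2$. The map $\omega\mapsto\Phi(\omega)+\nu\omega$ is $\nu$-strongly monotone and $(\Lambda+\nu)$-Lipschitz. The exact iteration is therefore a contraction of ratio

$$\theta=\sqrt{1-\nu^2/(\Lambda+\nu)^2}.$$

Its fixed point $\omega_\nu$ satisfies $\langle\Phi(\omega_\nu),\omega_\nu-\omega\rangle\le\nu\Delta^2$ for all $\omega\in\Omega$.

If each iteration has error at most $\zeta$, the $k$-th iterate lies within $\theta^k\Delta+\zeta/(1-\theta)$ of $\omega_\nu$. Set $\delta=\rho\varepsilon$ and $\nu=\min\{1,\delta/(2\Delta^2)\}$. By b), a polynomial $k$ and an inverse polynomial $\zeta$ yield a point $\hat\omega=(\hat p,\hat S)\in\Omega$ with

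$$\langle\Phi(\hat\omega),\hat\omega-\omega\rangle\le\delta\qquad\text{for all }\omega\in\Omega. \tag{A.11}$$

Allow a failure probability $\beta/k$ in each iteration.

e) *The output.* Monotonicity and the equilibrium conditions give

$$\langle\Phi(\hat\omega),\hat\omega-\omega^*\rangle\ge\langle\Phi(\omega^*),\hat\omega-\omega^*\rangle\ge0.$$

Substitute the perturbed points of a) into (A.11). Every component of $\nabla_pL(\hat\omega)$ is then at least $-\delta/\rho=-\varepsilon$, and every component of $\nabla_SL(\hat\omega)$ has absolute value at most $\varepsilon$. Substituting $\omega=(0,\hat S)$ gives $\hat p\cdot\nabla_pL(\hat\omega)\le\delta\le\varepsilon$. These are the three conditions of Definition 4.
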